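# Optimal Routing in a Packet-Switched Network in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimum-delay routing in a packet-switched network is a convex multicommodity flow problem. Cantor and Gerla proved that their extremal flows algorithm converges to its solution, but gave no bound on the work required.

For a sparse network with $m$ channels and traffic between all pairs of nodes, the best bound known to us for high accuracy is of order $m^3$. It comes from cutting plane methods.

We present a different, randomized decomposition method. For $k\le m$ destinations it finds a feasible routing with relative delay error $\varepsilon$ in an expected $\sqrt{k}\,m^{2.49}\log^{O(1)}(mU/\varepsilon)$ real arithmetic operations. Here $U$ bounds the range of the data and the reciprocal of the distance from saturation. The exponent of $m$ is thus at most $2.99$ for every traffic pattern. The method uses fast matrix multiplication, and the gain is asymptotic.

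## I. INTRODUCTION

The routing problem asks how the traffic between the nodes of a network should be divided among routes so that the average packet delay is least. The extremal flows (EF) algorithm of Cantor and Gerla [1] alternates shortest route computations with a master problem whose dimension is about the number $m$ of channels. Their main theorem states that the resulting flows converge to the optimal flow.

More is now known about methods of this type. With exact master solutions they terminate finitely [2], and they converge linearly at a rate governed by the geometry of the feasible polytope [3]. Neither result is a polynomial bound, and Wolfe's closely related minimum norm method can take exponentially many iterations [4].

Polynomial bounds come from two other sources. Cutting plane methods [5], [6], applied to the dual problem, take about $m$ iterations, each consisting of a shortest route computation and about $m^2$ further operations. Interior point methods [7]–[10] are faster when there are few commodities or the network is very dense. For all-pairs traffic on a sparse network, the case treated in [1], we know of no high-accuracy bound below $m^3$.

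In this paper convergence is obtained with a subcubic bound on the work. We keep the division into one subproblem per destination and a master of dimension $m$, and we keep the stopping rule of [1]. The iteration itself is different, and no claim is made about the rate of the EF algorithm.

With $k$ destinations, a barrier method takes about $\sqrt{km}$ short steps. A step that reads the master matrix costs $m^2$, so the total is again cubic when $k$ is close to $m$. We take $m^{0.011}$ steps for the price of one. Over such a distance only a few variables behave nonlinearly, and they can be found with a random low-rank substitute for the inverse of the master matrix.

Several ingredients are borrowed. Maintaining a sampled matrix along a barrier path is due to Lee and Sidford [11], and delayed low-rank updates are used in [8]. Random sketches are used for coordinatewise estimates in [12] and for locating large coordinates in [9]. Our inner iteration is Peaceman–Rachford splitting [13]. What we believe to be new is the long step of Sections IV-C to IV-E and the bound that results.

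## II. THE ROUTING PROBLEM

### A. Formulation

**Given:** a directed network with $n$ nodes, none isolated, and $m$ arcs of capacities $C_i$; requirements $r_{ij}\ge0$ with sum $\gamma>0$. The mean packet length is taken as the unit.

**Minimize:**

$$T(f)=\frac1\gamma\sum_{i=1}^m\frac{f_i}{C_i-f_i}.\tag{1}$$

**Constraints:** 1) $f$ is the vector of total arc flows of a multicommodity flow meeting the requirements; 2) $f_i<C_i$ for all $i$.

Let $k\le m$ be the number of nodes that receive traffic. We assume that a number $U\ge2$ is given such that

$$\text{all } C_i \text{ and all nonzero } r_{ij} \text{ lie in } [1,U],\quad\text{and some feasible } f \text{ has } f\le(1-1/U)C.\tag{2}$$

After a change of units, every feasible problem has such a $U$.

Let $f^*$ be the optimal flow and $T^*=T(f^*)$. The stopping rule of [1] uses

$$\theta(f)=\max_{f'}\nabla T(f)\cdot(f-f'),$$

where $f'$ ranges over the flows satisfying constraint 1). Computing $\theta(f)$ takes $k$ shortest route trees. Each term of $\gamma T$ has second derivative at least $2/U^2$, so every feasible $f$ satisfies

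$$\|f-f^*\|^2/U^2\le\gamma\,(T(f)-T^*)\le\gamma\,\theta(f).\tag{3}$$

Also $\gamma T^*\ge1/U$. Unmarked norms are Euclidean or spectral.

### B. Conventions and Known Results

We count arithmetic operations, comparisons, square roots, and draws of uniform or Gaussian real numbers. For an accuracy $0<\varepsilon<1$, put $L=\log(mU/\varepsilon)$. The symbol $O^*$ hides factors $m^{o(1)}L^{O(1)}$.

We assume that $m$ exceeds a large constant and that $L\le m$. Otherwise, ordinary short steps with Gaussian elimination along the paths defined below cost only $L^{O(1)}$. "With high probability" (w.h.p.) means with probability $1-m^{-c}$ for any desired constant $c$. Only polynomially many events will occur, so union bounds apply.

We use five known results.

**(K1) Laplacian systems [14].** Take a graph with $O(m)$ arcs and weights between $e^{-O(L)}$ and $e^{O(L)}$. After preprocessing that costs $O^*(m)$ and succeeds w.h.p., any consistent system in its Laplacian can be solved to relative error $e^{-cL}$ in $O^*(m)$ operations, for any constant $c$.

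**(K2) Matrix products.** A product with dimensions $m,m,\rho$, in any order, costs $O^*(\mu(\rho))$, where

$$\mu(\rho)=m^2+m^{1.872}\sqrt\rho+m^{1.372}\rho .$$

Indeed, the exponent is $2$ for $\rho\le m^{0.31}$ and below $2.372$ for $\rho=m$ [15]. It is convex in $\log_m\rho$ in between [16], and larger products split into square ones. For $\rho\le m^{0.31}$ we use the sharper bound $O^*(m^2)$. For $\rho\le m$, the QR factorization of an $m\times\rho$ matrix, and Cholesky factorization and inversion of order $\rho$, cost $O^*(m\rho^{1.372})$ [17].

**(K3) Gaussian sketches [18].** A *sketch* is a matrix $G$ with $q$ columns and independent $N(0,1/q)$ entries, where $q$ is at least a large multiple of $\log m$. For fixed vectors $b,g$, w.h.p. $\|G^{\mathsf T}g\|$ is within a factor 2 of $\|g\|$, and

$$|b^{\mathsf T}(GG^{\mathsf T}-I)g|=O\big(\sqrt{(\log m)/q}\big)\,\|b\|\,\|g\|.$$

If $G$ has $m\ge q$ rows, then w.h.p. $\|G\|=O(\sqrt{m/q})$.

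**(K4) Row sampling [19], [20].** Let $W$ have $m$ independent columns, and let $\sigma_j$ be the diagonal entries of the orthogonal projection on its range. Let $\Omega$ be diagonal with independent entries, $\Omega_j=1/p_j$ with probability $p_j$ and $0$ otherwise. If $0<\beta<1$ and $p_j\ge\min(1,c_0\beta^{-2}\sigma_j\log m)$, with $c_0$ a large constant, then w.h.p.

$$(1-\beta)W^{\mathsf T}W\preceq W^{\mathsf T}\Omega W\preceq(1+\beta)W^{\mathsf T}W.$$

**(K5) Newton's method [21].** Consider a standard self-concordant function on an affine space. From a point with Newton decrement at most $1/10$, Newton's method converges quadratically. Each iterate is within $1/9$ of the minimizer in the Hessian norm at that iterate.

## III. THE FEASIBLE SET AND ITS CENTRAL PATH

### A. Block Representation

The variables are nonnegative and form $k+2$ blocks.

* For each destination $s=1,\dots,k$, the block $x_s$ holds the flows toward $s$. It has one variable for each arc that lies on a walk from a source of $s$ to $s$, and it satisfies flow conservation.
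* Block $0$ holds residual capacities $w_i$ and has no equations of its own.
* Block $k+1$ holds overflows $o_i$ and their complements $o_i'$, with $o_i+o_i'=6\gamma$.

With $f_i=\sum_{s=1}^k x_{s,i}$, the blocks are coupled by

$$f_i+w_i+o_i'=C_i+6\gamma,\qquad\text{that is,}\qquad C_i-f_i=w_i-o_i.\tag{4}$$

Write $x\in\mathbb R^N$ for the whole vector, so that $3m\le N\le(k+3)m$. Let $A$ be the $m\times N$ matrix of the first form of (4).

Each block has at most $2m$ variables. The matrix $M_s$ of its own equations is empty or is the incidence matrix of a graph; for block $k+1$ the graph consists of $m$ pairs of parallel arcs. Let $M$ be the block diagonal matrix formed by the $M_s$.

All variables are at most $U+6\gamma$. Section VII constructs a feasible $x^0$ with all entries at least $1/(2m)$.

### B. The Central Path

Consider a cost

$$c(x)=\sum_j(\alpha_jx_j+\alpha_j'/x_j),\qquad0\le\alpha_j,\alpha_j'\le e^{O(L)}.\tag{5}$$

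The *center* $x(t)$ is the feasible point that minimizes

$$F_t(x)=t\,c(x)-\sum_j\log x_j=\sum_j\phi_{t,j}(x_j).$$

Only parameters with $|\log t|=O(L)$ will occur.

Put $b=t\alpha_j'/x_j$. Then $\phi_{t,j}''=(1+2b)/x_j^2$ and $|\phi_{t,j}'''|=2(1+3b)/x_j^3$. Since $1+3b\le(1+2b)^{3/2}$, each term is standard self-concordant:

$$|\phi'''|\le2(\phi'')^{3/2}.\tag{6}$$

The *scale* at $x$ is the vector $d$ with $d_j=\phi_{t,j}''(x_j)^{-1/2}$. It satisfies $d_j\le x_j$, and by (6) it is 1-Lipschitz in $x_j$.

We fix the parameters

$$\tau=\lceil m^{0.011}\rceil,\quad\delta=\tau/\sqrt N,\quad B=12\tau^2,\quad\beta=10^{-3}B^{-2},\quad\eta=10^{-4}B^{-4}.$$

The path is followed in *stages* $\nu=0,1,\dots,\nu_{\max}$. Either $t_{\nu+1}=(1+\delta)t_\nu$ throughout, or $t_{\nu+1}=t_\nu/(1+\delta)$ throughout. Thus $\nu_{\max}=O(L\sqrt N/\tau)$. Let $d(\nu)$ be the scale of $F_{t_{\nu+1}}$ at $x(t_\nu)$. This sequence does not depend on any random choice.

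**Fact 1:**

a) If $\tilde x$ is feasible and has finite cost, then $c(x(t))\le c(\tilde x)+N/t$.

b) The entries of $x(t)$ and $d(\nu)$ lie between $e^{-O(L)}$ and $e^{O(L)}$.

c) $\|\log d(\nu)-\log d(\nu')\|\le2\tau|\nu-\nu'|$.

*Proof:* At $x=x(t)$, the vector $t\nabla c-1/x$ is orthogonal to all feasible directions. Hence

$$\sum_j\tilde x_j/x_j=N+t\nabla c(x)\cdot(\tilde x-x)\le N+t\,(c(\tilde x)-c(x)).$$

This gives a). Taking $\tilde x=x^0$ gives $x_j\ge x_j^0/(N+tc(x^0))$, and b) follows.

Let $\dot x$ be the derivative with respect to $\log t$. Differentiating the optimality condition gives

$$\|\dot x/x\|^2\le\dot x^{\mathsf T}\nabla^2F_t\,\dot x=-t\nabla c\cdot\dot x=-\sum_j\dot x_j/x_j .$$

So $\|\dot x/x\|\le\sqrt N$. The partial derivatives of $\log d_j$ in $\log x_j$ and $\log t$ are at most $3/2$ and $1/2$ in absolute value, which yields c). Q.E.D.

## IV. A DECOMPOSITION WITH LONG STEPS

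### A. Subproblems and the Master Matrix

For a positive vector $d$, let $D=\operatorname{diag}(d)$. Let $\Pi$ be the orthogonal projection on $\ker(MD)$, and $P$ the one on $\ker(MD)\cap\ker(AD)$. Put

$$K=D\Pi D,\qquad W=\Pi DA^{\mathsf T},\qquad H=W^{\mathsf T}W=AKA^{\mathsf T},\qquad Q=WH^{-1}W^{\mathsf T}.$$

Then $P=\Pi-Q$. The $m\times m$ *master matrix* $H$ is positive definite, because block $0$ contributes the diagonal matrix $D_0^2$ to it.

The matrices $\Pi$ and $K$ are block diagonal. Applying one of their blocks to a vector is a *subproblem*. It requires one solve in the Laplacian $M_sD_s^2M_s^{\mathsf T}$ and costs $O^*(m)$.

A *preconditioner for $d$* is a matrix $Y$ such that $YY^{\mathsf T}$ is within an absolute constant factor of $H(d)^{-1}$ in the semidefinite order. Given one, Richardson iteration applies $H^{-1}$, and hence $P$ or $Q$, in $O^*(km+m^2)=O^*(m^2)$ operations. We call this a *sweep*. A Newton step takes one sweep.

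Iterative solves are written as exact until Section VI, where their errors are accounted for.

**Fact 2:** Let primes refer to a second scale $d'$.

a) $H$ is nondecreasing in $d$ and homogeneous of degree 2.

b) $K'-K=\sum_j(d_j^{-2}-d_j'^{-2})(K'e_j)(Ke_j)^{\mathsf T}$.

c) $\|P'-P\|\le\|\log(d'/d)\|_\infty$ and $\|Q'-Q\|_F\le2\|\log(d'/d)\|$.

d) Suppose that $H_1$ and a square $Y$ with $Y^{\mathsf T}H_1Y=I$ are known. Let $H_2\succ0$ be $H_1$ plus $\rho$ given outer products. Then $H_2$ and a matrix $Y_2$ with $Y_2^{\mathsf T}H_2Y_2=I$ cost $O^*(\mu(\rho))$.

*Proof:* If the columns of $Z$ form a basis of $\ker M$, then $K=Z(Z^{\mathsf T}D^{-2}Z)^{-1}Z^{\mathsf T}$. This gives a) and b).

Both $P$ and $\Pi$ project on $D^{-1}$ times a fixed subspace. Move $\log d$ linearly to $\log d'$ in unit time, and put $E=\operatorname{diag}\log(d'/d)$. Then

$$\dot P=-(I-P)EP-PE(I-P).$$

Up to sign this is the off-diagonal part of $E$ in a block decomposition, so its spectral and Frobenius norms are at most those of $E$. The same holds for $\Pi$, and c) follows.

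For d), if $2\rho\ge m$, form $H_2$ and factor it. Otherwise multiply the $2\rho$ given vectors by $Y^{\mathsf T}$, and find a matrix $O$ with $2\rho$ orthonormal columns whose range contains the results. Then

$$Y^{\mathsf T}H_2Y=I-OO^{\mathsf T}+OX^{\mathsf T}XO^{\mathsf T},$$

where $X$ is a Cholesky factor of order $2\rho$. Take $Y_2=Y(I-OO^{\mathsf T}+OX^{-1}O^{\mathsf T})$. The cost follows from (K2). Q.E.D.

### B. Maintaining the Master Matrix

Forming $H$ directly would cost about $km^2$. We maintain a sampled version instead.

For $\nu\ge1$, let $\ell_\nu$ be the largest power of 2 dividing $\nu$, and put $\nu^-=\nu-\ell_\nu$. Repeating $\nu\mapsto\nu^-$ reaches $0$ in at most $\lambda=\lceil\log_2(\nu_{\max}+1)\rceil$ steps. Moreover $\sum_\nu\ell_\nu\le\lambda\nu_{\max}$.

Given positive vectors $y(\nu)$, define their *lazy copy with tolerance $\kappa$* coordinatewise by

$$\bar y(0)=y(0),\qquad\bar y(\nu)=\bar y(\nu^-)\,\frac{r}{\operatorname{clip}(r)},\qquad r=\frac{y(\nu)}{y(\nu^-)}.$$

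Here $\operatorname{clip}(r)$ is the point of $[(1+\kappa/\lambda)^{-1},1+\kappa/\lambda]$ nearest to $r$. The copy stays within a factor $e^\kappa$ of $y(\nu)$. From $\nu^-$ to $\nu$ a coordinate changes only if $r$ is outside this interval, and its logarithm changes by at most $|\log r|$.

Let $\bar d(\nu)$ be the lazy copy of $d(\nu)$ with tolerance $\beta$. A bar on a matrix means evaluation at $\bar d$. Once for the whole path, draw a sketch $G_0$ with $N$ rows and $O(\log m)$ columns, and independent uniform numbers $\xi_j\in[0,1]$. Put

$$h_j(\nu)=\|G_0^{\mathsf T}\bar Q(\nu)e_j\|+N^{-1/2},$$

and let $\bar h$ be the lazy copy of $h$ with tolerance 1. Finally put

$$p_j=\min(1,\,30c_0\beta^{-2}\bar h_j^2\log m),\qquad\Omega_j=\frac{\mathbf 1[\xi_j\le p_j]}{p_j},\qquad\tilde H=\bar W^{\mathsf T}\Omega\bar W.$$

**Fact 3:** With high probability, at every stage,

$$(1-\beta)\bar H\preceq\tilde H\preceq(1+\beta)\bar H.\tag{7}$$

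Suppose that a preconditioner for $\bar d(\nu)$ is supplied at each stage. Then w.h.p. matrices $Y(\nu)$ with $Y^{\mathsf T}\tilde HY=I$ can be computed, stage by stage, at total cost $O^*(m^2\nu_{\max}+m^{2.46})$.

*Proof:* We have $\sigma_j=\bar Q_{jj}=\|\bar Qe_j\|^2$ and $\sum_j\sigma_j=m$. Apply (K3) to the columns of $\bar Q(\nu)$ and of $\bar Q(\nu)-\bar Q(\nu^-)$, and use Facts 1c) and 2c). With high probability,

$$h_j\ge\tfrac12\sqrt{\sigma_j},\qquad\|h(\nu)\|^2=O(m),\qquad\|h(\nu)-h(\nu^-)\|=O(\tau\ell_\nu).\tag{8}$$

In particular $30\bar h_j^2\ge\sigma_j$. The $p_j$ do not depend on the $\xi_j$, so (K4) gives (7).

We count the changes from $\nu^-$ to $\nu$. By Fact 1c), $O^*(\beta^{-2}\tau^2\ell_\nu^2)$ entries of $\bar d$ change. If $\bar h_j$ changes, then

$$\max\{h_j(\nu),h_j(\nu^-)\}\le(\lambda+1)\,|h_j(\nu)-h_j(\nu^-)|.$$

The entry $\Omega_j$ changes only if $\bar h_j$ changes and $\xi_j\le\max\{p_j(\nu),p_j(\nu^-)\}$. By (8) and the Chernoff bound, w.h.p. $O^*(\beta^{-2}\tau^2\ell_\nu^2)$ entries of $\Omega$ change. Likewise $\Omega$ has $O^*(\beta^{-2}m)$ nonzero entries.

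Write $\tilde H=A\bar K\Theta\bar KA^{\mathsf T}$ with $\Theta=\Omega\bar D^{-2}$. Let primes denote stage $\nu$ and unprimed matrices stage $\nu^-$. Then

$$\bar K'\Theta'\bar K'-\bar K\Theta\bar K=(\bar K'-\bar K)\Theta'\bar K'+\bar K(\Theta'-\Theta)\bar K'+\bar K\Theta(\bar K'-\bar K).$$

By Fact 2b), each changed entry contributes $O(1)$ outer products, whose factors take $O(1)$ subproblems.

If $\tau\ell_\nu\le\sqrt m$, update the stored $\tilde H(\nu^-)$ and $Y(\nu^-)$ by Fact 2d). Otherwise build $\tilde H(\nu)$ from its sampled rows, at one subproblem each, and factor it. In both cases the number of outer products is

$$\rho=O^*\big(\beta^{-2}\min\{\tau^2\ell_\nu^2,m\}\big).$$

The vector $h(\nu)$ takes $O(\log m)$ sweeps. The stage therefore costs

$$O^*(\mu(\rho))=O^*(m^2+m^{1.872}\beta^{-2}\tau\ell_\nu)=O^*(m^2+m^{1.971}\ell_\nu),$$

since $\beta^{-2}\tau=O(\tau^9)$. Summing over $\nu\ge1$ gives $O^*(m^2\nu_{\max})$. Stage $0$ is built from its rows at cost $O^*(m^{2.372}\tau^8)=O^*(m^{2.46})$. Q.E.D.

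### C. The Next Center as a Fixed Point

Fix a stage. Write $t=t_\nu$, $t'=t_{\nu+1}$, $x=x(t)$, $d=d(\nu)$, $F=F_{t'}$ and $\phi_j=\phi_{t',j}$. Define

$$a=PD\nabla F(x),\qquad S=2P-I,\qquad\psi_j(u)=d_j\big(\phi_j'(x_j+d_ju)-\phi_j'(x_j)\big).$$

The matrix $S$ is orthogonal. Each $\psi_j$ is increasing, with $\psi_j(0)=0$ and $\psi_j'(0)=1$.

Put $v=\psi_j(u)$. By (6), $(\psi_j')^{-1/2}$ is 1-Lipschitz as a function of $u$, and $(\psi_j')^{1/2}$ is 1-Lipschitz as a function of $v$. Hence

$$(1+|u|)^{-2}\le\psi_j'(u)\le(1+|v|)^2.\tag{9}$$

Every real $z$ can be written uniquely as $u+\psi_j(u)$, and we set $\Phi_j(z)=u-\psi_j(u)$. Then $\Phi_j(0)=0$ and $\Phi_j'=(1-\psi_j')/(1+\psi_j')$. Since $|u|,|v|\le|z|$, (9) gives

$$|\Phi_j'(z)|\le1-\frac{2}{(1+|z|)^2+1}\le|z|.\tag{10}$$

Thus $\Phi$, applied coordinatewise, is a contraction on bounded sets, and small coordinates affect it only to second order.

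**Fact 4:** Write $x(t')=x+Du^*$, and put $v^*=\psi(u^*)$ and $z^*=u^*+v^*$. Then

$$\|a\|\le\tau,\qquad\|z^*\|\le B,\qquad z^*=S\Phi(z^*)-2a.$$

*Proof:* We have

$$\nabla F(x)=(t'/t)\nabla F_t(x)+(t'/t-1)/x,$$

and the first term is orthogonal to feasible directions. Since $d\le x$, it follows that $\|a\|\le\delta\sqrt N=\tau$.

The optimality conditions at $x(t')$ are $Pu^*=u^*$ and $Pv^*=-a$. Hence $S(u^*-v^*)=u^*+v^*+2a$, which is the fixed point equation.

Put $E_j=u_j^*v_j^*\ge0$ and $E=\sum_jE_j$. Integrating (9) gives

$$E_j\ge\frac{(u_j^*)^2}{1+|u_j^*|},\qquad E_j\ge\frac{(v_j^*)^2}{1+|v_j^*|}.$$

So $|u_j^*|$ and $|v_j^*|$ are at most $\sqrt{E_j}+E_j$. Moreover,

$$E=-\nabla F(x)\cdot Du^*\le\delta\|u^*\|_1\le\tau\sqrt E+\delta E.$$

As $\delta\le1/2$, we get $\sqrt E\le2\tau$. Therefore $\|u^*\|$ and $\|v^*\|$ are at most $\sqrt E+E\le6\tau^2$. Q.E.D.

### D. The Sketched Master

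Iterating the fixed point equation with $S$ itself would take one sweep per iteration. We first replace $S$ by

$$\tilde S=2(\bar\Pi-VV^{\mathsf T})-I,\qquad V=\bar WY,\qquad Y=Y(\nu).$$

Since $VV^{\mathsf T}=\bar W\tilde H^{-1}\bar W^{\mathsf T}$, (7) and Fact 2c) give

$$\|V\|^2\le2,\qquad\|\tilde S-S\|\le6\beta<1/(100B^2).\tag{11}$$

Call $\zeta$ a *sparse copy* of $z$ if it has $O(B^{10})$ nonzero entries, each $\zeta_j$ lies between $0$ and $z_j$, and $\|\zeta-z\|_\infty\le\eta$. Put $J=\lceil4B^2\ln(400B^2)\rceil$.

**Fact 5:** Suppose that (7) holds and that $Y$ and $a$ are known. Consider $J$ successive queries $y$, each determined by the earlier answers, with $\|y\|\le2B$ and $O(B^{10})$ nonzero entries. With high probability every query can be answered with a sparse copy of $z=\tilde Sy-2a$, at total cost $O^*(m^2)$.

*Proof:* We first define the answers and then show how to compute them.

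Draw fresh sketches $G_1,\dots,G_J$, each with $m$ rows and $q=B^{12}$ columns. For query $i$ put

$$g=V^{\mathsf T}y,\qquad\hat g=G_iG_i^{\mathsf T}g,\qquad\hat z=(2\bar\Pi-I)y-2a-2V\hat g,$$

and define the answer by

$$\zeta_j=\operatorname{sign}(\hat z_j)\max\{|\hat z_j|-2\eta/3,\,0\}.$$

The vector $g$ is independent of $G_i$ and has norm $O(B)$. Applying (K3) with the rows of $V$, w.h.p.

$$\|\hat z-z\|_\infty=O(B^{-5}\sqrt{\log m})\le\eta/4,\qquad\|V\hat g\|^2=O(B^2m/q).\tag{12}$$

By the first estimate, $\zeta_j$ lies between $0$ and $z_j$, differs from $z_j$ by at most $\eta$, and vanishes when $|z_j|\le\eta/3$. As $\|z\|=O(B)$, there are $O(B^2/\eta^2)=O(B^{10})$ nonzero entries. So $\zeta$ is a sparse copy.

*Preparation.* For each block $s$, draw a fresh sketch $\Gamma_s$ with $O(\log m)$ columns. Compute $\Gamma_s^{\mathsf T}\bar W_s$, where $\bar W_s$ consists of the rows of $\bar W$ in that block. This takes $O(k\log m)$ subproblems in all. Next compute

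$$Z_i=YG_i\qquad\text{and}\qquad\Gamma_s^{\mathsf T}\bar W_sZ_i$$

for all $i$ and $s$, by two matrix products. The $G_i$ have $Jq=O(\tau^{28}\log m)=O(m^{0.308}\log m)$ columns together. By (K2), the preparation costs $O^*(m^2)$.

*A query.* Compute $\bar W^{\mathsf T}y$, with one subproblem for each block where $y$ is nonzero. Then compute

$$b=Z_i^{\mathsf T}\bar W^{\mathsf T}y,\qquad Z_ib,\qquad(\Gamma_s^{\mathsf T}\bar W_sZ_i)\,b\quad\text{for all }s,$$

at cost $O^*(mq)$. Since $V\hat g=\bar WZ_ib$, the last vectors equal $\Gamma_s^{\mathsf T}(V\hat g)_s$.

Mark block $s$ if

$$y_s\ne0,\qquad\text{or}\qquad\|a_s\|_\infty>\eta/10,\qquad\text{or}\qquad\|\Gamma_s^{\mathsf T}(V\hat g)_s\|>\eta/20.$$

The second test is made once per stage. On each marked block compute $\hat z$ and $\zeta$ by $O(1)$ subproblems. Return zero on the other blocks, without visiting them.

The answers were defined without reference to the $\Gamma_s$. Hence w.h.p. $\|\Gamma_s^{\mathsf T}(V\hat g)_s\|$ is within a factor 2 of $\|(V\hat g)_s\|$, for every block and every query in the sequence so defined. On an unmarked block we then have $|\hat z_j|\le\eta/5+\eta/5$, so zero is the correct value. By induction, the computed answers are the defined ones.

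By (12), the number of marked blocks is

$$O\big(B^{10}+B^2m/(q\eta^2)\big)=O(B^{10}+m/B^2).$$

All the queries together cost $O^*\big(Jm(q+m/B^2)\big)=O^*(m^2)$. Q.E.D.

### E. The Long Step

Start from $\zeta^0=z^0=0$. For $i=0,\dots,J-1$, let $\zeta^{i+1}$ be a sparse copy of

$$z^{i+1}=\tilde S\Phi(\zeta^i)-2a.\tag{13}$$

Only the $\zeta^i$ are computed. The vectors $z^i$, including a last one $z^{J+1}$ defined by (13), serve in the analysis. Finally put

$$y=\Phi(\zeta^J),\qquad\hat u=Py-a.\tag{14}$$

**Fact 6:** Under (11), $\|\Phi(\zeta^i)\|\le2B$ for all $i$. The point $x+D\hat u$ is feasible and positive, and its Newton decrement for $F$ is below $1/10$.

*Proof:* Let $\mathcal B$ be the ball of radius $B$ about $z^*$. It contains $0$, and its points have norm at most $2B$. By (10), $\Phi$ has Lipschitz constant at most $1-1/(3B^2)$ on $\mathcal B$. By (11), the map

$$\Psi(z)=\tilde S\Phi(z)-2a$$

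has Lipschitz constant at most $1-1/(4B^2)$ there, and $\|\Psi(z^*)-z^*\|\le1/(100B)$.

If $z^i\in\mathcal B$, the last inequality of (10) gives

$$\|\Phi(\zeta^i)-\Phi(z^i)\|\le\eta\|z^i\|\le2\eta B.\tag{15}$$

Thus $\|z^{i+1}-\Psi(z^i)\|\le4\eta B$, and

$$\|z^{i+1}-z^*\|\le B-\frac1{4B}+\frac1{100B}+4\eta B\le B.$$

All the $z^i$ therefore lie in $\mathcal B$, which proves the first claim. Next,

$$\|z^{i+1}-z^i\|\le\Big(1-\frac1{4B^2}\Big)\|z^i-z^{i-1}\|+8\eta B,$$

so that

$$\|z^{J+1}-z^J\|\le\frac{2B}{400B^2}+32\eta B^3<\frac1{100B}.$$

Together with (11), this gives

$$\|Sy-2a-z^J\|\le3/(100B).\tag{16}$$

Write $z^J=u+v$ with $v=\psi(u)$, and put $\hat v=\hat u-y$. Then

$$\hat u+\hat v=Sy-2a,\qquad\hat u-\hat v=y,\qquad u-v=\Phi(z^J).$$

By (15) and (16), both $\|\hat u-u\|$ and $\|\hat v-v\|$ are at most $1/(50B)$.

Let $\chi_j=\psi_j'(u_j)^{-1/2}$. By (9), $\chi_j$ and $1/\chi_j$ are at most $1+2B$. As $B\ge12$,

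$$\|(\hat u-u)/\chi\|\le1/24,\qquad\|\chi(\hat v-v)\|\le1/24.$$

Between $u_j$ and $\hat u_j$, the 1-Lipschitz function $(\psi_j')^{-1/2}$ stays between $23\chi_j/24$ and $25\chi_j/24$. It tends to zero at the boundary of the domain, so $x+D\hat u>0$. Feasibility follows from $P\hat u=\hat u$.

In the scaled variables, the gradient at $\hat u$ is $D\nabla F(x)+\psi(\hat u)$. Since $P\hat v=-a$, the vector $D\nabla F(x)+\hat v$ is orthogonal to feasible directions. The decrement is therefore at most

$$\big\|\psi'(\hat u)^{-1/2}(\psi(\hat u)-\hat v)\big\|\le\frac{25}{24}\Big[\Big(\frac{24}{23}\Big)^2\frac1{24}+\frac1{24}\Big]<\frac1{10}.$$

Q.E.D.

The long step can change $H$ by a large factor, so new preconditioners are needed. Let $d^*$ be the scale of $F$ at $x(t')$.

**Fact 7:** Under (7), a preconditioner for any given $d'$ within a factor $3/2$ of $d^*$ in each coordinate costs $O^*(m^2)$. This covers $d(\nu+1)$, $\bar d(\nu+1)$, and the scales of all Newton iterates from $x+D\hat u$.

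*Proof:* By (9), $d_j'/\bar d_j$ and its reciprocal are at most $2(1+|z_j^*|)\le3B$. At most $B^2$ of these ratios lie outside $[1/4,4]$. Let $d^\circ$ equal $d'$ in those coordinates and $\bar d$ in the others. By Fact 2b),

$$H^\circ=\tilde H+H(d^\circ)-H(\bar d)$$

is $\tilde H$ plus at most $B^2$ outer products. By Fact 2d), it can be factored at cost $O^*(m^2)$.

By (7) and Fact 2a),

$$\pm\big(H^\circ-H(d^\circ)\big)\preceq\beta H(\bar d)\preceq9\beta B^2H(d^\circ)\preceq0.01\,H(d^\circ).$$

Also, $H(d^\circ)$ is within a factor 16 of $H(d')$. This proves the first claim.

The scales $d(\nu+1)$ and $\bar d(\nu+1)$ are within a factor $e^\beta\sqrt{1+\delta}$ of $d^*$. For the Newton iterates, use (K5) and the Lipschitz property of the scale. Q.E.D.

## V. THE SKETCHED MASTER (SM) METHOD

Put $\varepsilon_0=(\varepsilon/(mU))^{c_1}$, with $c_1$ a large absolute constant. The routing cost is

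$$c(x)=\sum_i\frac{C_i}{w_i}+\frac{(2mU)^2}{\varepsilon_0}\sum_io_i,\tag{17}$$

which has the form (5).

**SM Algorithm:**

**Step 0—Initialization:** As described in Section VII, find $t_0$, the center $x(t_0)$ for (17), and preconditioners for $d(0)=\bar d(0)$. Set $\nu=0$ and let $t_\nu$ increase.

**Step 1—Master Matrix:** Compute $Y(\nu)$ by Fact 3, and $a$ by one sweep.

**Step 2—Long Step:** Run (13), obtaining the sparse copies by Fact 5. Compute $\hat u$ from (14) by one sweep.

**Step 3—Recentering:** Run Newton's method from $x(t_\nu)+D\hat u$ to $x(t_{\nu+1})$. Use Fact 7 for its preconditioners and for those of the next stage.

**Step 4:** Increase $\nu$ by 1. If $t_\nu<N/\varepsilon_0$, go to Step 1.

**Step 5—Stopping Rule:** Cancel all flow cycles in each destination block, and let $f$ be the total flow. If the flows satisfy constraints 1) and 2) and $\gamma\theta(f)\le\varepsilon^2/U^2$, stop. Otherwise restart with fresh random numbers.

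A run is also restarted if it meets an undefined operation or exceeds the operation bound derived below.

The routing tables are read from the final blocks $x_s$. At each node, traffic for $s$ is divided among the outgoing arcs in proportion to their flows.

## VI. CONVERGENCE OF THE SM ALGORITHM

**Theorem:** Let problem (1) have $m$ arcs and $k$ destinations and satisfy (2), and let $0<\varepsilon<1$. The SM algorithm stops with probability one. It returns a loop-free feasible routing whose flow satisfies

$$T(f)\le(1+\varepsilon)T^*,\qquad\|f-f^*\|\le\varepsilon.$$

The expected number of operations, in the model of Section II-B, is

$$O\big(\sqrt k\;m^{2.49}\log^{O(1)}(mU/\varepsilon)\big).$$

In particular, the choices $\varepsilon=2^{-i}$ give feasible flows converging geometrically to $f^*$, the $i$th at expected cost $O\big(m^{2.99}(i+\log(mU))^{O(1)}\big)$.

*Proof:* Any flow accepted in Step 5 has the stated accuracy, by (3) and $\gamma T^*\ge1/U$. It suffices to show that a single run is accepted, within the stated bound, with high probability.

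*Work.* Assume the events of Facts 3 and 5. By Fact 6 the queries in Step 2 are admissible, and Step 3 takes $O^*(1)$ Newton steps. By Fact 7 and induction, every preconditioner is available when it is needed.

Apart from the work counted in Fact 3, each stage costs $O^*(m^2)$. The whole path therefore costs

$$O^*\big(m^2\sqrt N/\tau+m^{2.46}\big)=O^*\big(\sqrt k\,m^{2.489}\big).\tag{18}$$

This holds for every cost (5) and for either direction of $t$. Section VII shows that Step 0 has the same bound. Step 5 costs $O^*(km)$, with cycles canceled by dynamic trees [22]. Raising the exponent to $2.49$ absorbs the factor $m^{o(1)}$.

*Acceptance.* An optimal routing is loop-free. With $o=0$ and $w=C-f^*$, it gives a feasible point of cost $c^*=\gamma T^*+m$, and $c^*\le mU$ by (2).

By Fact 1a), the last center has cost at most $c^*+\varepsilon_0\le2mU$. Hence $w_i\ge1/(2mU)$ and $o_i\le\varepsilon_0/(2mU)\le\varepsilon_0w_i$. By (4), $C_i-f_i\ge(1-\varepsilon_0)w_i>0$, and

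$$\gamma\,(T(f)-T^*)\le\frac{c^*+\varepsilon_0}{1-\varepsilon_0}-c^*\le4mU\varepsilon_0.$$

Canceling cycles preserves this inequality. By (3), $\|f-f^*\|^2\le4mU^3\varepsilon_0$.

Now $\theta(f^*)=0$ and $C_i-f_i^*\ge1/(mU)$. The maximum defining $\theta$ can be restricted to loop-free flows, whose entries are at most $\gamma$. Thus $\gamma\theta$ has Lipschitz constant $(mU)^{O(1)}$ within distance $1/(2mU)$ of $f^*$. For $c_1$ large, the test in Step 5 succeeds.

*Inexact solves.* Subproblems, sweeps, Newton's method, and the bisections that evaluate $\Phi$ are stopped at error $e^{-c_2L}$. The constant $c_2$ is chosen last, and this precision costs a factor $O^*(1)$. Call an error *negligible* if it is at most $e^{O(L)-c_2L}$, with the implied constant independent of $c_2$. Four points need checking.

1. Errors in the centers do not accumulate, since Step 3 converges to the exact center at each stage. Residuals in the block equations are removed along spanning forests, and then those in (4) through block $0$. These corrections are negligible, so they preserve positivity by Fact 1b).

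2. The vectors $\bar d,h,\bar h,p$ are Lipschitz functions of the centers, with constant $e^{O(L)}$. Their computed values are thus negligibly far from the exact values analyzed in Fact 3. With high probability no $\xi_j$ is that close to an exact $p_j(\nu)$, so the same rows are sampled. Any entry that changes in a computed lazy copy passes the corresponding exact test with the threshold halved, so the counts change only by constant factors. Reusing $G_0$ and the $\xi_j$ therefore creates no harmful dependence.

3. Each stored $\tilde H$ is a sum of polynomially many outer products with negligible errors. We symmetrize each update, and $Y$ is an exact factor for the stored matrix. Since $H\succeq e^{-O(L)}I$, (7) holds up to a negligible change in $\beta$.

4. Fact 5 uses only fresh random numbers, and its answers can be defined with the inexact subproblem solver in place of the exact one. The numerical inequalities in (11) and Facts 5–7 have slack at least $m^{-O(1)}$, which absorbs negligible errors.

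A run therefore succeeds with high probability, and the expected number of runs is bounded by a constant. Q.E.D.

## VII. THE STARTING POINT

No flow within the capacities has to be supplied. Step 0 is carried out in three parts.

**A positive feasible point.** For destination $s$, take a search forest grown from its sources and a search tree directed toward $s$. For each arc of block $s$, send $1/(2m)$ from a source along the forest, across the arc, and then along the tree. This uses at most half of any requirement. Send the rest along the tree.

The arc flows are found by summing over subtrees, in $O(m)$ operations per destination. Each walk uses an arc at most three times, so the total flow $f^0$ has entries at most $3\gamma$. Setting $o=o'=3\gamma$ and $w=C+3\gamma-f^0$ completes $x^0$.

**A first preconditioner.** Let $d$ be any vector with entries between $e^{-O(L)}$ and $e^{O(L)}$. Multiply its block $0$ by a power of 2, of size $e^{O(L)}$, so large that this block's diagonal contribution dominates the rest of $H$. A diagonal preconditioner is then available.

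Now halve the multiplier repeatedly until it is 1. By Fact 2a), each halving changes $H$ by a factor of at most 4, so the previous preconditioner still permits sweeps. Use them to sample and factor the new matrix as in stage $0$ of Fact 3, with fresh random numbers. The total cost is $O^*(m^{2.46})$.

**A first center.** The point $x^0$ is the center at $t=1$ for the auxiliary cost $c^0(x)=\sum_jx_j/x_j^0$. Apply Steps 1–3 to $c^0$, with $t$ decreasing, until

$$t\sqrt N\cdot2m(U+6\gamma)\le1/20.$$

At the resulting center $x$ we have $t\|x\nabla c^0\|\le1/20$, the product being taken coordinatewise. By Fact 1b), some $t_0$ between $e^{-O(L)}$ and $1$ satisfies $t_0\|x\nabla c(x)\|\le1/40$ for the cost (17).

The Hessian of $F_{t_0}$ dominates $\operatorname{diag}(x)^{-2}$, and $t\nabla c^0-1/x$ is orthogonal to feasible directions. The Newton decrement of $F_{t_0}$ at $x$ is therefore at most

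$$\|x(t_0\nabla c(x)-t\nabla c^0)\|<1/10.$$

Newton's method, with preconditioners constructed as above, now gives $x(t_0)$. The total cost is bounded by (18).

## VIII. EXTENSIONS

The bound (18) holds for all costs (5). Two consequences follow.

1) *Propagation delays.* Add to $\gamma T$ a term $\sum_i\pi_if_i$ with $0\le\pi_i\le U$, and add the same term to (17). The Theorem remains true. In its proof and in (17), the bound $mU$ on $c^*$ is replaced by $mU(1+\gamma)$.

2) *Linear multicommodity flow.* Let the capacities and nonzero requirements lie in $[1,U]$ and the arc costs $\pi_i$ in $[0,U]$, and suppose that some flow has $f\le C$. Use the cost

$$\sum_i\pi_if_i+\frac{mU\gamma+1}{\varepsilon}\sum_io_i,$$

and stop at $t\ge2N/\varepsilon$. By Fact 1a) and (4), w.h.p. the resulting flow meets all requirements, exceeds no capacity by more than $\varepsilon$, and costs at most the optimum plus $\varepsilon$. The operation bound is that of the Theorem.

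## IX. SM ALGORITHM VERSUS EARLIER METHODS

Table I lists high-accuracy bounds with logarithmic factors omitted. The first row is the general cutting plane bound applied to the $m$ dual variables. The next three rows are stated for linear costs.

**TABLE I**

| Method | Operations | $k=n$, $m=O(n)$ |
|---|---|---|
| Cutting planes [5], [6] | $m^3$ | $n^3$ |
| General linear programming [8] | $(km)^{2.372}$ | $n^{4.744}$ |
| Linear programming with few equations [9] | $km(kn+m)+(kn+m)^{2.5}$ | $n^5$ |
| Multicommodity interior point method [10] | $k^{2.5}\sqrt m\,n^{1.872}$ | $n^{4.872}$ |
| SM algorithm | $\sqrt k\,m^{2.49}$ | $n^{2.99}$ |

The SM bound is below the cutting plane bound for every $k$. On sparse networks it is the smallest entry once $k\ge m^{0.07}$; for $k=\sqrt m$ it is $m^{2.74}$, against $m^3$. With all-pairs traffic it is the smallest entry whenever $m\le n^{1.8}$. With very few destinations, or on nearly complete networks, earlier bounds are better.

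Two other lines of work have different aims. Approximation schemes such as [23] are faster in the size of the network, but polynomial in $1/\varepsilon$. The recent strongly polynomial algorithm for quadratic arc costs [24] removes the dependence on the numerical data, which we retain through $\log U$.

## X. CONCLUSION

Under assumption (2), minimum-delay routes can be computed in an expected number of real operations that is subcubic in the number of channels and polylogarithmic in $U/\varepsilon$. This holds for any number of commodities, and the answer is certified by the stopping rule of [1].

The constants are large, and we do not propose the method as a practical replacement for the EF algorithm. The exponent has not been optimized. Two-commodity flow is already as hard as general linear programming [25], which makes matrix multiplication time a natural target. We do not know whether it can be reached for all-pairs traffic.
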